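# Mean Estimation under Bayesian Coordinate Differential Privacy When Only Low-Order Dependence Is Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Coordinate Differential Privacy (BCDP) gives each feature its own privacy level $\delta_i$, on top of an overall $\varepsilon$-local guarantee. Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan bounded the error of mean estimation in this model. They assume that each feature shifts the joint law of *all* the others by at most $q$ in total variation. We require this only for groups of $r$ features. For $\varepsilon\le1$ and every $r$, we give a one-bit mechanism and a lower bound against fully interactive protocols. Already for $r=1$, our error is at most a constant times theirs, and it can be smaller by a factor of the dimension. Our two bounds match up to universal constants when $r$ is bounded, when $q=0$, or when there are boundedly many privacy levels. In general they match up to a logarithmic factor. The optimal rate changes polynomially with $r$.

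## 1 Introduction

Local differential privacy (LDP) protects every feature of a record equally. Aliakbarpour et al. [1] introduced BCDP so that a user can ask for more on selected features: the released message may change the odds of any event about feature $i$ by a factor of at most $e^{\delta_i}$. Features carry information about one another, so a designer who does not know the prior needs some bound on their dependence.

The mean estimation theorem of [1, Theorem 2] assumes that conditioning on one feature moves the joint law of the other $d-1$ by at most $q$. This is demanding in high dimension. Let $x_1$ be a fair sign, and let the other features be conditionally independent signs with mean $\tau x_1$. Each pair of features has dependence at most $\tau$, yet $q\to1$ as $d\to\infty$. The theorem then gives no gain over protecting everything at the strictest level.

This leads to the question studied here. How accurately can the mean be estimated when dependence is controlled only within pairs, or within small groups, of features?

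**Our contributions:** We impose the total variation bound only on sets of at most $r$ other features, and we bound the minimax error from both sides for all $r$, $q$ and sample sizes $n$ (Theorem 1).

For illustration, let $d_1$ features have level $\delta$ and the rest have level $\varepsilon$, and let $q$ be at most a small multiple of $\delta/\varepsilon$. The bound of [1] is of order $\frac1n\big(dd_1/\delta^2+(d-d_1)^2/\varepsilon^2\big)$. Under the pairwise condition alone, we show that the optimal error for large $n$ is of order
$$\frac1n\left(\frac{d_1}{\delta^2}+\frac{d_1^2}{\varepsilon\delta}+\frac{(d-d_1)^2}{\varepsilon^2}\right).$$
Passing to $r=2$ or $r=3$ gains only a constant factor. For $q=0$ and $r\ge2$, the denominator $\varepsilon\delta$ becomes
$$\varepsilon^2\min\{1,\ r(\delta/\varepsilon)^{1/\lfloor r/2\rfloor}\}.$$

**Why the order of dependence matters:** If the likelihood of a message is linear in the data, only pairwise marginals affect what it reveals about a feature. A bounded linear function, however, has coefficients of bounded $\ell_1$ norm, so it says little about many features at once. Our mechanisms use sines of linear forms, which are bounded and close to low-degree polynomials. For the converse, we construct priors that put a little mass far from the bulk and hide it from low-order marginals.

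**Related Work:** BCDP belongs to the Pufferfish family of definitions [2]. Minimax rates under LDP alone go back to [3], and [4] treats features that are privatized separately. Since [1], Wang, Zhang and Cummings [5] have used total variation between features in the central model. Jayawardana et al. [6] compute the leakage between pairs of perturbed attributes. We know of no published minimax result under low-order dependence.

Several of our tools are borrowed.

- Taylor expansion of characteristic functions under limited independence is used in [7].
- Sorting a vector into blocks is from [8], and one-bit local protocols with public randomness appear in [9].
- Limited-independence distributions with heavy tails are constructed in [10], and inequalities for elementary symmetric polynomials are applied to limited independence in [11].
- The passage from Fisher information to interactive lower bounds follows [12].

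**Organization:** Section 2 defines the model. Section 3 bounds the signal that one private message can carry. Section 4 contains the main theorem. Proofs are in the appendices.

## 2 Problem Formulation

Data lie in $[-1,1]^d$ with $d\ge2$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\wedge,\vee$ denote minimum and maximum. An *$r$-junta* is a function of at most $r$ coordinates.

**Definition 1 (LDP and BCDP [1]).** A mechanism $M$ is $\varepsilon$-LDP if $P\{M(x)\in R\}\le e^\varepsilon P\{M(x')\in R\}$ for all $x,x',R$. The pair $(\pi,M)$ is $\boldsymbol\delta$-BCDP if, for $x\sim\pi$,
$$P\{M(x)\in R\mid x_i\in S\}\le e^{\delta_i}P\{M(x)\in R\mid x_i\in S'\}$$
for all $i$, all $R$, and all $S,S'$ of positive probability.

Since $\varepsilon$-LDP implies $\varepsilon\mathbf 1$-BCDP, we may assume $0<\delta_1\le\dots\le\delta_d\le\varepsilon$. We take $\varepsilon\le1$ throughout.

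**Definition 2 (Dependence of order $r$).** Let $r\ge1$ and $q\in[0,1]$. A prior $\pi$ belongs to $\mathcal P_{r,q}$ if
$$\mathsf{TV}(\pi_{x_J\mid x_i\in S},\ \pi_{x_J\mid x_i\in S'})\le q \tag{1}$$
for all $i$, all $J\subseteq[d]\setminus\{i\}$ with $|J|\le r$, and all $S,S'$ of positive probability.

Assumption 1 of [1] is the case $r=d-1$, with $i=d$ exempted. Corollary 2 covers that exemption. The class $\mathcal P_{r,0}$ consists of the $(r+1)$-wise independent priors.

**Lemma 1.**

(a) Applying independent Markov kernels to the coordinates preserves (1), for each $i$.

(b) Let $\xi\in\{\pm1\}^d$ satisfy (1) for all $i<d$, and let $\xi^*$ have independent coordinates with the same marginals. If $\phi$ is an $r$-junta and flipping coordinate $j$ changes it by at most $2\gamma_j$, then $|\mathbb E\phi(\xi)-\mathbb E\phi(\xi^*)|\le q\sum_j\gamma_j$.

**Protocols.** A protocol has $n$ users, public randomness and finitely many rounds. In each round the transcript selects a user, who appends a random message depending on her data and the transcript. The protocol is *private* if, for each user and all fixed data of the others, the map from her data to the transcript is $\varepsilon$-LDP and is $\boldsymbol\delta$-BCDP with every $\pi\in\mathcal P_{r,q}$.

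## 3 Properties of BCDP under Low-Order Dependence

### 3.1 Budgets

Put $\beta_i=\delta_i/\varepsilon$ and $\eta=\beta_1$. With the convention $1/0=\infty$, define
$$\Lambda=\eta/q,\qquad \Gamma=\Lambda/\sqrt r,\qquad \lambda=1\wedge\Lambda,$$
$$K=1\vee\lfloor r\wedge\log\Lambda\rfloor,\qquad H=0\vee\lfloor (r/2)\wedge\log\Gamma\rfloor,$$
$$L_*=\lambda\sqrt{rK},\qquad L_h=\sqrt{rh}\,\Gamma^{1/(2h)},\qquad \sigma_h^2=h\,\eta^{1/h}\quad(h\ge1).$$
A *budget* $(L,\sigma)$ is either $(L_*,\lambda)$ or one of the pairs $(L_h,1\wedge\sigma_h)$ with $1\le h\le H$. Its entries limit the $\ell_1$ and $\ell_2$ norms of the signal in one message. Set
$$v(\beta)=\max_{\text{budgets }(L,\sigma)}\ \sigma^2\wedge L\beta,\qquad V_i=\varepsilon^2v(\beta_i). \tag{2}$$
The function $v$ is nondecreasing and $v(\beta)/\beta$ is nonincreasing. Every budget has $\sigma\le L$. Also $\lambda\ge\eta$, and $\lambda=1$ whenever $H\ge1$.

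### 3.2 Every budget can be achieved

The *rounding* of $x$ is the vector $\xi\in\{\pm1\}^d$ whose coordinates are independent given $x$, with means $x_i$. For $g$ on $\{\pm1\}^d$, write $\hat g(i)=\mathbb E[z_ig(z)]$ with $z$ uniform. Call $g$ *safe* if $|g|\le1$ and
$$\big|\mathbb E[g(\xi)\mid x_i\in S]-\mathbb E[g(\xi)\mid x_i\in S']\big|\le\beta_i$$
for every $\pi\in\mathcal P_{r,q}$, every $i$, and all $S,S'$ of positive probability.

**Proposition 1.** Suppose $0\le a_i\le\beta_i$ for all $i$, and $\|a\|_1\le L$ and $\|a\|_2\le\sigma$ for some budget $(L,\sigma)$. Then there is an explicit safe $g$ with $\hat g(i)\ge a_i/5600$ for all $i$.

### 3.3 No private message carries much more

Call $f:\{\pm1\}^d\to(0,\infty)$ *admissible* if $\max f\le e^\varepsilon\min f$ and
$$\mathbb E_\pi[f\mid x_i=b]\le e^{\delta_i}\,\mathbb E_\pi[f\mid x_i=-b]$$
for all $i$, both signs $b$, and all $\pi\in\mathcal P_{r,q}$ on $\{\pm1\}^d$ under which $x_i$ is not constant. Likelihoods of private messages are admissible.

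Let $\kappa=1$ if $q=0$. Otherwise let $\kappa$ be the smaller of $H\vee1$ and the number of distinct values of $\lfloor\log_2\beta_i\rfloor$.

**Proposition 2.** Let $F$ be the multilinear extension of an admissible function. For all $\theta\in[-\frac12,\frac12]^d$,
$$|\partial_i\log F(\theta)|\le\delta_i\quad(i\in[d]),\qquad \sum_{i=1}^d\frac{(\partial_i\log F(\theta))^2}{V_i}\lesssim\kappa .$$

## 4 Private Mean Estimation

**Problem Setup:** User $j$ holds $x^{(j)}\in[-1,1]^d$. As in [1], the target is $\bar x=\frac1n\sum_jx^{(j)}$. Let $\mathfrak M_n$ be the infimum, over private protocols and estimators $\hat x$, of
$$\sup_{x^{(1)},\dots,x^{(n)}}\mathbb E\big[\|\hat x-\bar x\|_2^2\ \big|\ x^{(1)},\dots,x^{(n)}\big].$$

Our mechanism uses disjoint groups $G\subseteq[d]$, probabilities $p_G$ and safe functions $g_G$. They are specified in Appendix B.1.

> **Mechanism 1** (run independently for each user).
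> 1. Publicly draw a group $G$ with probability $p_G$, and a uniform $s\in\{\pm1\}^d$.
> 2. The user rounds $x$ to $\xi$ and sends a sign $B$ with mean $\frac\varepsilon3\,g_G(s_1\xi_1,\dots,s_d\xi_d)$.
> 3. The server sets $\hat\nu_i=3Bs_i/(\varepsilon p_G\,\hat g_G(i))$ for $i\in G$, and $\hat\nu_i=0$ otherwise.
>
> The estimate $\hat x$ is the average of $\hat\nu$ over the users.

**Theorem 1.** Let $n,r\ge1$, $q\in[0,1]$ and $0<\delta_1\le\dots\le\delta_d\le\varepsilon\le1$. With $V_i$ as in (2), put
$$\mathcal R_n=\min_{0\le k\le d}\left\{k+\frac1n\sum_{i>k}\frac1{\delta_i^2}+\frac1n\Big(\sum_{i>k}\frac1{\sqrt{V_i}}\Big)^2\right\}.$$
Mechanism 1 is private and has mean-squared error $\lesssim\mathcal R_n$ on every dataset. Moreover,
$$\mathcal R_n/\kappa\ \lesssim\ \mathfrak M_n\ \lesssim\ \mathcal R_n .$$

For the upper bound, we ignore the first $k$ coordinates and pack the rest into groups that each fit a budget. For the lower bound, Proposition 2 limits the Fisher information in the transcript.

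We add three remarks. *First,* the bounds match up to universal constants in each of these cases:

- the number of distinct privacy levels is bounded, with $r$ and $q$ arbitrary;
- $r$ is bounded;
- $q=0$, or $q\ge\delta_1/(\varepsilon\sqrt r)$.

*Second,* we always have $\kappa\le\min\{r,\,2+\log_2(\varepsilon/\delta_1)\}$. We do not close this gap in the remaining cases, and we do not treat $\varepsilon>1$. *Third,* the lower bound uses priors under which one value of the most sensitive feature is rare, as Definition 1 permits.

The first corollary treats the two-level setting of [1, Corollary 1].

**Corollary 1.** Let $d_1\ge1$ coordinates have level $\delta$ and the others have level $\varepsilon$. Put $\eta=\delta/\varepsilon$ and $V=\varepsilon^2v(\eta)$. For all $n,r,q$,
$$\mathfrak M_n\asymp\left[d_1\wedge\frac1n\Big(\frac{d_1}{\delta^2}+\frac{d_1^2}{V}\Big)\right]+\left[(d-d_1)\wedge\frac{(d-d_1)^2}{n\,(\varepsilon\wedge\delta/q)^2}\right].$$
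In particular, $V$ has the following orders.

| Regime | Order of $V$ |
|---|---|
| $r\le3$, any $q$ | $\delta\,(\varepsilon\wedge\delta/q)$ |
| $r\in\{4,5\}$, $q\le\eta$ | $\varepsilon^2\,(\eta^{1/2}\wedge\eta^{5/4}q^{-1/4})$ |
| any $r$, $q\ge\eta$ | $\delta^2\,(q^{-2}\wedge\sqrt r/q)$ |
| $r\ge2$, $q=0$ | $\varepsilon^2\,(1\wedge r\eta^{1/\lfloor r/2\rfloor})$ |

By the last row, $(r+1)$-wise independence gives the same rate as full independence once $r\ge(2+o(1))\log(1/\eta)/\log\log(1/\eta)$, as $\eta\to0$. This threshold does not depend on $d$.

The second corollary compares Theorem 1 with [1] for arbitrary privacy levels.

**Corollary 2.** Assume (1) only for $r=1$ and $i<d$. Let $c_0\le\dots\le c_d$ be the parameters of [1, Theorem 2], for any choice of its free parameter, and let
$$J_i=\sum_{l\le i}\frac{(c_l-c_{l-1})^2}{d-l+1}.$$
Mechanism 1, run with $r=1$ and with $\delta_d$ in place of $\varepsilon$, is $\varepsilon$-LDP and $\boldsymbol\delta$-BCDP. Its error is $\lesssim\sum_i\big(1\wedge\frac1{nJ_i}\big)$, which is at most the bound $d\wedge\frac1n\sum_iJ_i^{-1}$ of [1].

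The gain can be a factor of $d$. For $d_1=1$, $\delta=\varepsilon/d$, $q=0$ and large $n$, the bound of [1] is of order $d^3/(n\varepsilon^2)$, while ours is of order $d^2/(n\varepsilon^2)$.

## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

(a) Condition (1) says that, for $|\phi|\le1$, the variable $\mathbb E[\phi(x_J)\mid x_i]$ lies almost surely in an interval of length $2q$. Let $x'$ be the output of the kernels, and apply this to $\tilde\phi(x_J)=\mathbb E[\phi(x'_J)\mid x]$. The quantity $\mathbb E[\phi(x_J')\mid x_i'\in S]$ is a weighted average of $\mathbb E[\tilde\phi\mid x_i]$, so it lies in the same interval.

(b) Take $\xi^*$ independent of $\xi$, and replace $\xi_j$ by $\xi_j^*$ for $j=1,\dots,d$ in turn. Up to sign, step $j$ changes the expectation by $\mathrm{Cov}(\xi_j,\phi_j)$, where $\phi_j$ is an $r$-junta of $\xi_{j+1},\dots,\xi_d$ with $|\phi_j|\le\gamma_j$. This covariance vanishes if $j=d$ or $\xi_j$ is constant. Otherwise its absolute value is
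$$2P(\xi_j=1)P(\xi_j=-1)\,\big|\mathbb E[\phi_j\mid\xi_j=1]-\mathbb E[\phi_j\mid\xi_j=-1]\big|\le q\gamma_j.\qquad\square$$

### A.2 Proof of Proposition 1

**Construction.** Let $c=1/100$ and $a'=ca/\lambda$. Sort the support of $a'$ by decreasing value and cut it into consecutive blocks $B_k$ of length $\ell$, the last possibly shorter. Define
$$w_k=\|a'_{B_k}\|_2,\qquad Y_k=\sin\Big(\sum_{j\in B_k}\frac{a_j'\xi_j}{w_k}\Big),\qquad W=\sum_kw_kY_k,\qquad g=\frac\lambda7\,\psi(W).$$
Then $\|w\|_2=\|a'\|_2\le c$. Since $w_{k+1}\le\|a'_{B_k}\|_1/\sqrt\ell$, we also have $\|w\|_1\le c+\|a'\|_1/\sqrt\ell$. The choice of $\ell$ and $\psi$ depends on the budget.

- *Budget $(L_*,\lambda)$.* Take $\ell=\lfloor r/K\rfloor\ge r/(2K)$, and let $\psi$ be the Taylor polynomial of $\sin$ of order $K$ at $0$. Then $\|w\|_1\le3cK$.
- *Budget $(L_h,1\wedge\sigma_h)$.* Take $\ell=\lfloor r/(2h)\rfloor\ge r/(4h)$ and $\psi=\sin$. Then $\|w\|_1\le3ch\Gamma^{1/(2h)}$ and $\|w\|_2\le c\sigma_h$.

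In both cases $|\psi|\le2$ and $|\psi'-\cos|\le1/8$ on $[-\|w\|_1,\|w\|_1]$. In the first case this follows from $(3cK)^j/j!\le(3ec)^j\le1/8$ for $j\ge K$. Hence $|g|\le1$.

**The coefficients.** If $a_i=0$ then $\hat g(i)=0$. Otherwise let $i\in B_k$ and take $\xi$ uniform. Let $W^\pm$ be the values of $W$ at $\xi_i=\pm1$, and put $U=\sum_{j\in B_k\setminus\{i\}}a_j'\xi_j/w_k$. Then $W^+-W^-=2w_k\sin(a_i'/w_k)\cos U$. By the mean value theorem, for some $\tilde W$ between $W^-$ and $W^+$,
$$\mathbb E[\xi_i\psi(W)]=w_k\sin(a_i'/w_k)\ \mathbb E[\cos U\cdot\psi'(\tilde W)].$$
We have $\cos U\cos\tilde W\ge1-(U^2+\tilde W^2)/2$. Also $\mathbb EU^2\le1$ and $\mathbb E\tilde W^2\le2\mathbb EW^2\le2c^2$. So the last expectation is at least $\frac12-c^2-\frac18\ge\frac14$. Since $w_k\sin(a_i'/w_k)\ge a_i'/2$, we obtain $\hat g(i)\ge\lambda a_i'/56=a_i/5600$.

**Safety.** Fix $\pi,i,S,S'$. Replace $\xi_i$ by $0$ in the definition of the $Y_k$. This changes $\lambda\psi(W)$ by at most $\frac98c\beta_i$. It therefore suffices to show, after the replacement, that the two conditional means of $\lambda\psi(W)$ differ by at most $6\eta$.

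A monomial of degree at most $r/\ell$ in the $Y_k$ is an $r$-junta that is bounded by $1$ and does not involve coordinate $i$. By (1), its two conditional means differ by at most $2q$.

For the first budget, the difference is thus at most $2\lambda qe^{\|w\|_1}\le2\lambda qe^K\le2e\eta$. The last step uses $\lambda q\le\eta$ when $K=1$, and $e^K\le\Lambda$ when $K\ge2$.

For the second budget we have $\lambda=1$. Let $\mathbb E^*$ denote expectation with $\xi$ replaced by the vector $\xi^*$ of Lemma 1. Flipping $\xi_j$ changes $Y_k$ by at most $2a_j'/w_k$, and $\sum_{j\in B_k}a_j'/w_k\le\sqrt\ell$. By (1) and Lemma 1, every monomial $Y^\alpha$ of degree at most $2h$ satisfies
$$\big|\mathbb E[Y^\alpha\mid x_i\in S]-\mathbb E^*Y^\alpha\big|\le2q+2hq\sqrt\ell\le4hq\sqrt r,$$
and likewise for $S'$.

Put $Z=W-\mathbb E^*W$. As a polynomial in the $Y_k$, its coefficients have $\ell_1$ norm at most $y:=2\|w\|_1$. Expand $\sin W$ around $\mathbb E^*W$ to order $2h-1$. The remainder is at most $Z^{2h}/(2h)!$ in absolute value, so the two conditional means differ by at most
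$$2q\sum_{j<2h}\frac{y^j}{j!}\ +\ 2\,\frac{\mathbb E^*Z^{2h}}{(2h)!}\ +\ 8hq\sqrt r\,\frac{y^{2h}}{(2h)!}.$$
We show that each term is at most $2\eta$. The first and third vanish if $q=0$.

- Let $t=e^{-1/2}\Gamma^{1/(2h)}$, which is at least $1$ because $h\le\log\Gamma$. Then $y/t\le h$, so $\sum_{j<2h}y^j/j!\le t^{2h}e^{y/t}\le\Gamma$. Also $q\Gamma\le\eta$.
- Under $\mathbb E^*$ the $Y_k$ are independent and bounded by $1$. Symmetrization and comparison with Gaussian moments give $\mathbb E^*Z^{2h}/(2h)!\le(2\|w\|_2^2)^h/h!\le(2ec^2)^h\eta\le\eta$.
- We have $y^{2h}/(2h)!\le(3ec)^{2h}\Gamma\le8^{-2h}\Gamma$ and $q\sqrt r\,\Gamma=\eta$. $\square$

### A.3 A level-one inequality

In this subsection $\mathbb E$ is the uniform average over $z\in\{\pm1\}^N$, and densities are taken with respect to it. Define
$$\|R\|_{(r)}=\sup_\phi|\mathbb E[R\phi]|,\qquad \operatorname{dep}(\nu)=\max_j\ \sup_{\phi\text{ not involving }z_j}|\mathbb E[\nu z_j\phi]|,$$
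where $\phi$ ranges over $r$-juntas bounded by $1$. Call a pair of densities $(\mu,\nu)$ *confusable* if
$$\nu(z)=\nu(-z)>0,\qquad\operatorname{dep}(\nu)\le q/2,\qquad\|\mu-\nu\|_{(r)}\le q.$$

**Lemma 2.** Let $q\le\eta$. Suppose $|g|\le1$ and $|\mathbb E[(\mu-\nu)g]|\le\eta$ for all confusable pairs. Let $1\le h\le r$ and $\sqrt{rK}\le L<\infty$, and assume that $L\ge L_{h+1}$ or $2h+1\ge r$. Then $(\hat g(i))_i=a'+a''$ with $\|a'\|_1\lesssim L$ and $\|a''\|_2\lesssim\sigma_h$.

*Proof.* By norm duality, it suffices to prove $\sum_i\hat g(i)b_i\lesssim L$ whenever $\|b\|_\infty\le1$ and $\|b\|_2^2\le m:=L^2/\sigma_h^2$.

Let $A$ be a large universal constant. If $\sigma_h\ge1/A$, the claim follows from Parseval's identity. So assume $\sigma_h<1/A$, and put $k=2h+2$ and $\Omega=AL$. Then $k\le4h\le m$. Write
$$\Psi_s(z)=\prod_i(1+sb_iz_i)=\sum_js^je_j(z).$$
This is a density for $|s|\le1$, and $e_j$ is the $j$-th elementary symmetric polynomial in the $b_iz_i$.

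**Step 1: a differentiation kernel.** Fix a real even Schwartz function $\Phi$ with $\int\Phi(t)e^{\mathrm i\omega t}dt=1$ for $|\omega|\le3$. With $\operatorname{sinc}t=(\sin t)/t$, set
$$u(t)=-\frac d{dt}\Big[\Phi(t)\operatorname{sinc}^k\!\big(\tfrac tk\big)\operatorname{sinc}^{2K}\!\big(\tfrac t{2K}\big)\Big].$$
Each power of sinc is the characteristic function of a law on $[-1,1]$. Hence
$$\int u(t)e^{\mathrm i\omega t}dt=\mathrm i\omega\qquad(|\omega|\le1). \tag{3}$$
The function $u$ is odd, $\int tu=1$, and all its other moments vanish. Let $C_0=\int(|\Phi'|+4|\Phi|)\ge1$. From $|\operatorname{sinc}t|\le1\wedge|t|^{-1}$ and $|\operatorname{sinc}'t|\le2(1\wedge|t|^{-1})$ we get
$$\int|t|^j|u|\le C_0k^j\quad(0\le j\le k),\qquad\int t^{2K}|u|\le C_0(2K)^{2K}. \tag{4}$$

Put $s(t)=\frac12\sin(t/\Omega)$ and
$$R=\frac{e_1}{2\Omega}-\int\Psi_{s(t)}\,u(t)\,dt.$$
Then $\mathbb ER=0$. We claim that
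$$\|R\|_{(r)}\le C_0/\Lambda. \tag{5}$$

For an $r$-junta $\phi$ with $|\phi|\le1$, let $p(s)=\mathbb E[\Psi_s\phi]$ and $P(\zeta)=p(\frac12\sin\zeta)$. Then
$$\mathbb E[R\phi]=P'(0)/\Omega-\int P(t/\Omega)u(t)\,dt.$$
The function $P$ is a trigonometric polynomial of degree at most $r$. If $K=r$, then $\Omega\ge r$, and (3) gives $\mathbb E[R\phi]=0$.

If $K<r$, then $\log\Lambda\le2K$. The identity $|1+\sin\zeta|+|1-\sin\zeta|=2\cosh(\operatorname{Im}\zeta)$ and convexity give $\mathbb E|1+\frac12b_iz_i\sin\zeta|\le\cosh(\operatorname{Im}\zeta)$. Only the at most $r$ factors of $\Psi$ seen by $\phi$ contribute, so $|P(\zeta)|\le e^{r(\operatorname{Im}\zeta)^2/2}$. Cauchy's estimate with radius $\sqrt{2K/r}$ yields $|P^{(2K)}|/(2K)!\le(er/(2K))^K$ on the real line. Taylor's theorem and (4) now give
$$|\mathbb E[R\phi]|\le C_0(2erK/\Omega^2)^K\le C_0e^{-2K}\le C_0/\Lambda.$$
This proves (5).

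**Step 2: estimates for $e_j$.** Put $\rho_0=4\sqrt{m/k}\ge4$ and $\rho=\rho_0\vee(|e_1|/k)$. We show that, at every $z$,
$$|e_j|\le e^{2k}\rho^j\quad\text{for all }j,\qquad\text{and}\qquad e_k\ge(\rho/2)^k\quad\text{if }\rho>\rho_0. \tag{6}$$

For complex $\zeta$ we have $|\Psi_\zeta|\le\exp(|\zeta||e_1|+|\zeta|^2m/2)$. This is at most $e^{2k}$ on the circle $|\zeta|=1/\rho$, and Cauchy's estimate gives the first bound.

For the second, $k$ is even, so we may assume $e_1=k\rho>4\sqrt{km}$. We prove $e_j\ge(\rho/2)e_{j-1}$ for $1\le j\le k$ by induction. The power sums of the $b_iz_i$ of order at least $2$ are bounded by $m$ in absolute value. Newton's identity therefore gives
$$je_j\ge e_{j-1}\Big(e_1-m\sum_{l\ge1}(2/\rho)^l\Big)\ge e_{j-1}\Big(e_1-\frac{4km}{e_1}\Big)\ge\frac{k\rho}2\,e_{j-1},$$
which completes the induction.

**Step 3: two densities.** With $\gamma=\frac14e^{-2k}\rho_0^{-k}$, define
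$$\nu=1+\gamma e_k+\frac\eta{C_0}\int\Big(\Psi_{s(t)}-\sum_{j<k}s(t)^je_j\Big)|u(t)|\,dt,\qquad \mu=\nu+\frac\eta{C_0}R.$$
Both have mean $1$, and $\|\mu-\nu\|_{(r)}\le q$ by (5). Odd powers of $s(t)$ integrate to zero against $|u|$. So $\nu-1$ contains only monomials of even degree at least $k$.

We check positivity. Drop the nonnegative terms $\int\Psi_{s(t)}|u|$ from $\nu$ and $\int\Psi_{s(t)}(|u|-u)$ from $\mu$. By (4) and $|s(t)|\le|t|/\Omega$,
$$\mu\wedge\nu\ge1+\gamma e_k-Q,\qquad Q=\eta\sum_{j=0}^{2h}(k/\Omega)^j|e_j|.$$
Let $\tau=\rho/\rho_0\ge1$. We have $k\rho_0/\Omega\le8\eta^{-1/(2h)}/A$, and the right side exceeds $1$ because $\sigma_h<1/A$. By (6),
$$Q\le ke^{2k}(8\tau/A)^{2h}\le\tfrac14(2e^2)^{-k}\tau^k.$$
The last step holds for a universal $A$ because $2h\ge k/2$.

If $\tau=1$, then $Q\le\frac14$ and $|\gamma e_k|\le\frac14$. If $\tau>1$, then $\gamma e_k\ge Q$ by (6). Thus $\mu,\nu\ge\frac12$.

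**Step 4: $g$ does not separate them.** We show that $|\mathbb E[(\mu-\nu)g]|\le2\eta$.

If $2h+1\ge r$, then $k>r$ and $\|\nu-1\|_{(r)}=0$. Both $(\mu,1)$ and $(\nu,1)$ are then confusable, which gives the claim.

Otherwise $L\ge L_{h+1}$, and we check that $\operatorname{dep}(\nu)\le q/2$, so that $(\mu,\nu)$ is confusable. Let $\phi$ be bounded by $1$ and depend only on a set $J$ with $|J|\le r$ and $j\notin J$. Define $p$ as in Step 1. For $|s|\le\frac12$,
$$p(s+\zeta)=\mathbb E\Big[\Psi_s\,\phi\prod_{i\in J}(1+\zeta X_i)\Big],\qquad X_i=\frac{b_iz_i}{1+sb_iz_i}.$$
Under the density $\Psi_s$, the $X_i$ are independent and centered, with variance at most $4/3$. By Cauchy–Schwarz and orthogonality,
$$\frac{|p^{(k-1)}(s)|}{(k-1)!}\le\sqrt{\binom r{k-1}\Big(\frac43\Big)^{k-1}}\le\Big(\frac{4r}{k-1}\Big)^{(k-1)/2}\le D:=\frac1{\sqrt r}\Big(\frac{8r}k\Big)^{k/2}.$$
Since $\mathbb E[z_j\phi\Psi_s]=sb_jp(s)$, Taylor's theorem gives
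$$|\mathbb E[z_j\phi e_k]|\le D,\qquad\Big|\mathbb E\Big[z_j\phi\Big(\Psi_s-\sum_{l<k}s^le_l\Big)\Big]\Big|\le D|s|^k.$$
Also $\rho_0^{-k}=\big(kh\eta^{1/h}/(16L^2)\big)^{h+1}\le\eta\,(k/(4L))^k$. Using (4) and $L^2\ge(rk/2)\Gamma^{2/k}$, we conclude that
$$\operatorname{dep}(\nu)\le D\Big(\gamma+\eta\Big(\frac k\Omega\Big)^k\Big)\le\frac{\eta D}2\Big(\frac k{4L}\Big)^k=\frac\eta{2\sqrt r}\Big(\frac{rk}{2L^2}\Big)^{k/2}\le\frac\eta{2\sqrt r\,\Gamma}=\frac q2.$$

**Conclusion.** Step 4 gives $|\mathbb E[Rg]|\le2C_0$. Therefore
$$\sum_i\hat g(i)b_i=\mathbb E[e_1g]=2\Omega\Big(\mathbb E[Rg]+\int\mathbb E[\Psi_{s(t)}g]\,u(t)\,dt\Big)\le6C_0AL.\qquad\square$$

### A.4 Proof of Proposition 2

Take the prior in which $x_i$ is uniform and all other coordinates are fixed. Admissibility shows that flipping $x_i$ changes $f$ by a factor of at most $e^{\delta_i}$. Hence $|\partial_iF|\le\frac12(e^{\delta_i}-1)F\le\delta_iF$.

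Since $v(\eta)\ge\eta^2$, the term $i=1$ of the sum is at most $1$. For the other terms, define on $z=(z_2,\dots,z_d)\in\{\pm1\}^{d-1}$
$$g(z)=\frac1{9\varepsilon}\left(\frac{F(\theta_1,\theta_{-1}+z/2)}{F(\theta)}-1\right).$$
Then $|g|\le1$ and $\mathbb Eg=0$. Its coefficients $a_i:=\hat g(i)=\partial_i\log F(\theta)/(18\varepsilon)$ satisfy $|a_i|\le\beta_i$. We must show that $\sum_{i\ge2}a_i^2/v(\beta_i)\lesssim\kappa$.

**Confusable pairs give priors.** Let $(\mu,\nu)$ be confusable, and take $0<p\le\frac14$ with $p\mu\le\nu$. Draw $z$ from $\nu$. Then set $z_1=1$ with probability $p\mu(z)/\nu(z)$, and $z_1=-1$ otherwise. We verify (1) for $(z_1,z)$.

- For $i=1$, the conditional densities are $\mu$ and $(\nu-p\mu)/(1-p)$. Their marginals on $r$ coordinates are within $q/(2(1-p))\le q$ in total variation.
- For $i\ge2$, the sign $z_i$ is uniform, so the distance in (1) is the supremum over $|\phi|\le1$ of the mean of $z_i\phi(z_J)$. If $z_1$ were independent of $z$, this would be at most $\operatorname{dep}(\nu)\le q/2$. Making $z_1$ independent changes the law of any $r+1$ coordinates by at most $2p\|\mu-\nu\|_{(r)}\le q/2$ in $L^1$.

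Now put $x_1=z_1$, and for $i\ge2$ let the $x_i$ be conditionally independent signs with means $\theta_i+z_i/2$. By Lemma 1(a), this prior lies in $\mathcal P_{r,q}$. Admissibility at coordinate $1$, in the limit $p\to0$, shows that
$$\mathbb E[\mu\,F(1,\theta_{-1}+z/2)]\quad\text{and}\quad\mathbb E[\nu\,F(-1,\theta_{-1}+z/2)]$$
are within a factor $e^{\delta_1}$ of each other. Changing the first argument to $\theta_1$ costs a factor of at most $e^{\delta_1}$ in each. Both resulting means are at most $eF(\theta)$, so they differ by at most $3e\delta_1F(\theta)$. Thus
$$|\mathbb E[(\mu-\nu)g]|\le\eta\qquad\text{for every confusable pair.} \tag{7}$$

Apply (7) with $\nu=1$ and with $\mu$ the mixture of the uniform law and a point mass of weight $q/2$. This gives $|g|\le2\lambda$, so $\sum a_i^2\le4\lambda^2$. We have $v=\lambda^2\wedge v^0$, where
$$v^0(\beta)=L_*\beta\ \vee\ \max_{1\le h\le H}(\sigma_h^2\wedge L_h\beta).$$
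It remains to show that $\sum a_i^2/v^0(\beta_i)\lesssim\kappa$.

If $a=a'+a''$, then $a_i^2\le2\beta_i|a_i'|+(a_i'')^2$. Therefore
$$\|a'\|_1\lesssim L,\quad\|a''\|_2\lesssim\sigma\qquad\Longrightarrow\qquad\sum_i\frac{a_i^2}{L\beta_i+\sigma^2}\lesssim1. \tag{8}$$

**The case $q>\eta$.** The function $g/(2\lambda)$ satisfies the hypothesis of Lemma 2 with $\eta$ replaced by $q$. For these parameters $K=1$ and $L_2\le2\sqrt r$. Taking $h=1$ and $L=2\sqrt r$ gives $\|a'\|_1\lesssim\lambda\sqrt r=L_*$ and $\|a''\|_2^2\lesssim\lambda^2q=\lambda\eta$. Since $\lambda\eta\le L_*\beta_i$, (8) finishes this case.

**The case $q\le\eta$.** Let $H'=H\vee1$, so that $H'\le K$. Put $\bar L_h=L_*\vee L_{h+1}$ for $h<H'$, and $\bar L_{H'}=3L_*$.

Lemma 2 applies to $(h,\bar L_h)$ whenever $\bar L_h$ is finite. This is immediate for $h<H'$. For $h=H'$, either $2h+1\ge r$, or $\log\Gamma<h+1$ and then $L_{h+1}\le\sqrt{er(h+1)}\le3L_*$. So the conclusion of (8) holds for each such pair $(\bar L_h,\sigma_h)$.

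For $\beta\ge\eta$, let $h(\beta)$ be the largest $h\le H'$ with $\sigma_h^2\le v^0(\beta)$. It exists because $\sigma_1^2=\eta\le L_*\beta$. If $h=h(\beta)<H'$, then $\sigma_{h+1}^2>v^0(\beta)$, which forces $L_{h+1}\beta\le v^0(\beta)$. In all cases,
$$\bar L_{h(\beta)}\,\beta+\sigma_{h(\beta)}^2\le4v^0(\beta).$$
Summing (8) over the distinct values of $h(\beta_i)$ gives the bound $O(H')$. If $q=0$, only the value $H'$ occurs, and the bound is $O(1)$.

Alternatively, in each class of coordinates with the same $\lfloor\log_2\beta_i\rfloor$, use $h(\beta)$ for the smallest level $\beta$ of the class. This loses a factor of $2$ and needs one application of (8) per class. Together these bounds give $O(\kappa)$. $\square$

## Appendix B. Private Mean Estimation

### B.1 Proof of Theorem 1

**Proof of privacy:** Given $(G,s)$, the probability of the message $B$ is proportional to $1+\frac\varepsilon3Bg_G\in[\frac23,\frac43]$. The logarithm is $\frac32$-Lipschitz on this interval, so $|g_G|\le1$ gives $\varepsilon$-LDP. The class $\mathcal P_{r,q}$ is invariant under sign changes, so $\xi\mapsto g_G(s_1\xi_1,\dots,s_d\xi_d)$ is safe. The conditional log-probabilities of $B$ given $x_i\in S$ and given $x_i\in S'$ therefore differ by at most $\frac32\cdot\frac\varepsilon3\beta_i\le\delta_i$.

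**Choice of the groups:** Let $k$ attain the minimum in $\mathcal R_n$. If $k=d$, send nothing and output $0$. Otherwise put
$$T=\sum_{i>k}\beta_i^{-2}+\Big(\sum_{i>k}v(\beta_i)^{-1/2}\Big)^2.$$
We partition $\{k+1,\dots,d\}$ into groups and choose $0<a_i\le\beta_i$, so that each restriction $a_G$ fits a budget and
$$\sum_GN_G\lesssim\sqrt T,\qquad N_G:=\Big(\sum_{i\in G}a_i^{-2}\Big)^{1/2}. \tag{9}$$
By (2) and $\sigma\le L$, the vector $a_G$ fits a budget if, for some $b$,
$$\|a_G\|_2^2\le v(b),\qquad\|a_G\|_1\le\frac{v(b)}b\vee\sqrt{v(b)}. \tag{10}$$

The first group is $G_0=\{i>k:T\beta_i^4\le v(\beta_i)\}$, if this set is nonempty, with $a_i=\beta_i$. Let $b$ be its largest level. Then $\|a_{G_0}\|_2^2\le Tb^4$ and $\|a_{G_0}\|_1\le Tb^3$, so (10) holds. Also $N_{G_0}\le\sqrt T$.

Next, repeatedly take the smallest remaining level $b$, together with the $n_b$ remaining coordinates that have $\beta_i<2b$. Give them the amplitude $\alpha=b\wedge\sqrt{v(b)}$. Split them into $\lceil n_b/m\rceil$ groups of size at most $m=\lfloor v(b)/\alpha^2\rfloor\ge1$. Each group satisfies (10), and together they contribute at most
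$$\Big(1+\frac{n_b}m\Big)\frac{\sqrt m}\alpha\le\frac{\sqrt{v(b)}}{b^2}+\frac{3n_b}{\sqrt{v(b)}}$$
to $\sum_GN_G$.

The first term on the right is below $\sqrt T$ by the definition of $G_0$. It shrinks by a factor of at least $2^{3/2}$ at each repetition, since $b$ at least doubles and $v(b)/b$ is nonincreasing. The second terms sum to $O(\sqrt T)$, because $v(\beta_i)\le2v(b)$ for these coordinates. This proves (9).

Let $g_G$ be the function given by Proposition 1 for $a_G$, and let $p_G$ be proportional to $N_G$.

**Proof of the mean-squared error bound:** Averaging over $s$ gives $\mathbb E[s_i\,g_G(s_1\xi_1,\dots,s_d\xi_d)\mid\xi]=\xi_i\hat g_G(i)$. So $\hat\nu_i$ is unbiased for $x_i$ when $i>k$. By Proposition 1 and (9),
$$\sum_{i>k}\mathbb E\hat\nu_i^2=\sum_G\sum_{i\in G}\frac9{\varepsilon^2p_G\,\hat g_G(i)^2}\lesssim\frac1{\varepsilon^2}\Big(\sum_GN_G\Big)^2\lesssim\frac T{\varepsilon^2}.$$
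The users randomize independently, and each ignored coordinate costs at most $1$. The error is therefore $\lesssim k+T/(n\varepsilon^2)=\mathcal R_n$.

**Proof of the lower bound:** Fix a private protocol and an estimator $\hat x$ with worst-case error $\mathcal E$. Restrict the data to $\{\pm1\}^d$. Grouping the message densities by speaker, we can write the density of the transcript $y$ as $\prod_jf_j(y,x^{(j)})$.

By LDP, for almost every $y$ this product is either zero for all datasets or positive for all datasets. We discard the first kind. Each privacy constraint is a linear inequality on the finite vector $f_j(y,\cdot)$ that holds for almost every $y$, and countably many of these inequalities imply the rest. So almost every $f_j(y,\cdot)$ is admissible. Let $F_j$ be its multilinear extension.

Let all the $x_i^{(j)}$ be independent signs with means $\theta_i\in[-\frac12,\frac12]$. The transcript then has density $\prod_jF_j(\theta)$. The identity $\int\prod_jF_j(\theta^{(j)})=1$ also holds with a separate parameter for each user. Differentiating it in the parameters of two different users shows that their scores are orthogonal. The Fisher information for $\theta_i$ is thus $\sum_j\mathbb E_\theta(\partial_i\log F_j(\theta))^2$.

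Draw the $\theta_i$ independently from a fixed smooth density on $[-\frac12,\frac12]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Let $I_i$ be the Fisher information for $\theta_i$, averaged over $\theta$. Proposition 2 gives
$$I_i\le n\delta_i^2,\qquad\sum_iI_i/V_i\lesssim\kappa n.$$
The van Trees inequality [13] states that $\mathbb E(\hat x_i-\theta_i)^2\ge1/(I_i+I_0)$. Let $\mathcal D=\{i:I_i>1\}$ and $k=d-|\mathcal D|$. The two bounds above and Cauchy–Schwarz give
$$\mathbb E\|\hat x-\theta\|_2^2\gtrsim k+\sum_{i\in\mathcal D}\frac1{I_i}\gtrsim k+\frac1n\sum_{i\in\mathcal D}\delta_i^{-2}+\frac1{\kappa n}\Big(\sum_{i\in\mathcal D}V_i^{-1/2}\Big)^2\ge\frac{\mathcal R_n}\kappa.$$
The last step holds because $\delta_i$ and $V_i$ are nondecreasing in $i$.

It remains to pass from $\theta$ to $\bar x$. When $\theta=0$, the users' data are independent given $y$. By LDP, each $x_i^{(j)}$ has posterior mean at most $\tanh(1/2)<1/2$ in absolute value. The posterior variance of $\bar x_i$ is therefore at least $3/(4n)$, so $\mathcal E\ge3d/(4n)$. It follows that
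$$\mathcal R_n/\kappa\lesssim\mathbb E\|\hat x-\theta\|_2^2\le2\mathcal E+2d/n\le5\mathcal E.\qquad\square$$

### B.2 Proof of Corollary 1

Here $\kappa\le2$, and $\varepsilon^2v(1)=\varepsilon^2\lambda^2=(\varepsilon\wedge\delta/q)^2$. By monotonicity, $\mathcal R_n$ is unchanged if the ignored coordinates may form any subset of $[d]$. Since $(s+t)^2\asymp s^2+t^2$ for $s,t\ge0$, the minimization then splits over the two levels. Within a level, either at least half the coordinates are ignored or at least half are kept. This gives the two minima in the statement.

The table follows by substitution in (2). The budget with $h=1$ contributes at most $\eta$, so it never changes the order. In the second row, $H<2$ forces $\Lambda\asymp1$, and then both $v(\eta)$ and $\eta^{1/2}\wedge\eta^{5/4}q^{-1/4}$ are of order $\eta$. $\square$

### B.3 Proof of Corollary 2

Replace $\varepsilon$ by $\delta_d$. Coordinate $d$ is then protected by LDP. For $i<d$, the proof of safety uses (1) only at coordinate $i$ and, through Lemma 1(b), at coordinates below $d$. So the mechanism has the claimed privacy.

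The parameters of [1] satisfy $c_0=0$, $c_i\le\delta_i$ and
$$c_d\le\varepsilon\wedge\log\Big(1+\frac{e^{\delta_1}-1}q\Big)\le2\lambda\varepsilon.$$
Hence $V_i\ge\lambda\varepsilon(\lambda\varepsilon\wedge\delta_i)\ge c_dc_i/4$ and $J_i\le c_i^2\le\delta_i^2$. Since $V_i$ is nondecreasing,
$$\sum_i\frac{J_i}{V_i}\le\sum_l\frac{(c_l-c_{l-1})^2}{V_l}\le\frac4{c_d}\sum_l(c_l-c_{l-1})=4.$$
By Cauchy–Schwarz, $\big(\sum_{i>k}V_i^{-1/2}\big)^2\le4\sum_{i>k}J_i^{-1}$. The $J_i$ are nondecreasing, so taking $k=\#\{i:nJ_i\le1\}$ gives
$$\mathcal R_n\le5\sum_i\Big(1\wedge\frac1{nJ_i}\Big).\qquad\square$$
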